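# Endogenous Matching in Peer Review: The Sharp Price of Adverse Selection for Concave Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peer review system can reward reviewers without money, by rating their reviews and giving well-rated agents better reviews of their own products. Xiao, Dörfler and van der Schaar introduced a model of such mechanisms. They called a matching rule *desirable* if review loads are constant and each agent's expected benefit is concave and increasing in its rating, and they asked which rule maximizes review quality.

We answer the worst-case, large-population form of this question for anonymous desirable rules. There are $N$ agents, at least two of each type. Each product receives at most one review, and each agent has expected load $M\in(0,1)$. The marginal cost of quality $x$ grows at least like $x^{p-1}$ for some $p>1$. We compare a rule's worst nonzero conjectural equilibrium with the best equilibrium available to a designer who knows the agents and tailors a concave rule with the same load to them. For fixed $M$ and $p$, the smallest achievable loss factor is
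$$(1+o(1))\left(\frac{\ln N}{1-M}\right)^{1/p}.$$
The lower bound allows arbitrary dependence on the rating profile, provided an agent's benefit has positive slope up to the highest rating of the others. One explicit rule attains the bound for every $p>1$ and all concave benefit functions, without knowing either. The previously proposed rules have infinite loss by this measure.

## 1 Introduction

Online courses and journals rely on peer review because they have far more products to evaluate than experts to evaluate them. The designer of such a system faces two difficulties. She cannot dictate how hard the reviewers work (*moral hazard*). She also does not know how costly this work is, or how much each agent values being reviewed (*adverse selection*). Usually she has no money to pay, so the only reward she can offer a reviewer is the work of other reviewers.

Xiao, Dörfler and van der Schaar [1] showed how to use this reward. Each agent carries a rating that tracks its review quality, and the ratings determine who reviews whom. They prove that ignoring the ratings leads to zero effort, single out the class of desirable matching rules, and study a baseline rule that matches neighbors in rating, along with two extensions. They close by asking for the rule with the highest review quality. Their comparisons are between particular rules, so they leave open how much further improvement is possible.

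This paper determines how much is possible with anonymous desirable rules, in the worst case. The *loss* of a rule is the largest ratio between the total review quality that a fully informed designer can sustain with a concave rule of the same load, and the total quality in a nonzero equilibrium of the given rule. Fix a load $M\in(0,1)$. Suppose that every type has at least two agents, and that the marginal cost of quality $x$, divided by $x^{p-1}$, is nondecreasing for some $p>1$. We prove the following.

- Every anonymous desirable rule, in the sense of Definition 2, has loss at least $(1-o(1))(\ln N/(1-M))^{1/p}$. The informed designer can keep this advantage in *all* of her nonzero equilibria (Theorem 1).
- A new anonymous desirable rule, the *ladder rule*, has loss at most $(1+o(1))(\ln N/(1-M))^{1/p}$. It always has a nonzero equilibrium, and it needs to know only $N$ and $M$ (Theorem 2).
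- The rules of [1] have infinite loss (Proposition 1). Without the growth condition on costs, so does every anonymous desirable rule once $N$ is large (Proposition 2).

For quadratic costs, ignorance of the agents therefore costs a factor asymptotic to $\sqrt{\ln N/(1-M)}$. These results concern equilibria. We do not prove that the rating dynamics converge, and the lower bound does not say that every equilibrium of a given rule is bad.

Section 2 reviews related works and Section 3 sets up the model. Section 4 gives the lower bound, and Section 5 the rule that attains it. Section 6 illustrates the role of the assumptions, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Works

### 2.1 Endogenous Matching

The model, the equilibrium concept, the notion of a desirable rule and the idea of randomizing between two reviewers all come from [1]. Ahuja and van der Schaar [2] obtain efficiency guarantees for a different repeated matching problem, in which clients pay workers. We know of no earlier bound, in either direction, on the optimal loss in the model of [1].

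### 2.2 Anonymous and Cost-Oblivious Rewards

Chen et al. [3] optimize anonymous reward schemes for a known type distribution. Brüstle et al. [4] prove logarithmic gaps between anonymous and personalized contracts with binary effort. Anagnostides et al. [5] bound the price of anarchy of payment rules that ignore costs, obtaining a constant for binary participation and a logarithm for combinatorial actions.

In all these works the reward is money. Here it is produced by the agents themselves, is valued through unknown concave functions, and must be handed out under a fixed load for each reviewer.

### 2.3 Borrowed Techniques

Drawing a profile from an equal-revenue distribution is the lower-bound method of competitive auctions [6]. Spreading a budget logarithmically over scales is familiar from one-way trading [7], and randomly shifted geometric sequences from online search [8]. To balance the loads we adapt Faltings' device [9] of excluding one random agent and giving it the surplus.

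## 3 Model

### 3.1 Basic Setup

We follow [1]. The agents are $\mathcal N=\{1,\dots,N\}$, with $N\ge3$. In each time slot every agent submits a product. Agent $i$ reviews with effort $e\in[0,e_i^{\max}]$, at cost $c_i(e)$ and with quality $q_i(e)$. It gains $b_i(x)$ from a review of quality $x$. After it delivers quality $x$, its rating $\theta_i$ becomes $(1-\mu)\theta_i+\mu x$, where $\mu\in(0,1)$ is the step size. We write $\bar x_i=q_i(e_i^{\max})>0$.

**Assumption 1 (Regularity, as in [1]).** The functions $c_i,q_i,b_i$ are strictly increasing on $\mathbb R_+$ and vanish at $0$. The cost $c_i$ is $C^2$ and strictly convex, with $c_i'(0)=0$. The function $q_i$ is $C^2$ and concave, and $b_i$ is $C^1$ and concave.

A **matching rule** assigns to each profile $\theta\in\mathbb R_+^N$ a nonnegative matrix $m(\theta)$ with zero diagonal and row sums at most $1$. The entry $m_{ij}$ is the probability that $j$ reviews the product of $i$. The rule is **anonymous** if relabeling the agents relabels the matrix in the same way. It may depend on the whole profile, and need not be continuous.

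### 3.2 Information

Each agent knows its own functions, the rule and the anonymous list of ratings. The designer observes the ratings but none of the functions. For comparison we also consider an *informed* designer, who knows all the functions and may treat agents differently by name.

### 3.3 Payoffs and Equilibrium

An agent conjectures that the other ratings will stay fixed and equal the others' review quality. Its conjectured benefit from having rating $s$ is thus
$$B_i(s;\theta_{-i})=\sum_{j\ne i}m_{ij}(s,\theta_{-i})\,b_i(\theta_j).\tag{1}$$
Let $M$ be its expected number of reviews, $\delta_i\in(0,1)$ its discount factor, and $\alpha_i>0$ the weight in its conjecture. Up to terms it cannot affect, it maximizes
$$-(1-\delta_i)Mc_i(e)+\delta_i\alpha_iB_i\big((1-\mu)\theta_i+\mu q_i(e);\theta_{-i}\big).$$
Define the **normalized marginal cost**
$$\lambda_i(x)=\frac{(1-\delta_i)\,c_i'(e)}{\delta_i\alpha_i\mu\,q_i'(e)},\qquad e=q_i^{-1}(x).$$
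It is continuous and strictly increasing, and $\lambda_i(0)=0$. Equivalently, the agent chooses $x\in[0,\bar x_i]$ to maximize
$$-M\int_0^x\lambda_i+\frac1\mu B_i\big((1-\mu)\theta_i+\mu x;\theta_{-i}\big).\tag{2}$$

**Definition 1 (Conjectural Equilibrium).** A profile $\theta$ is a CE if $x=\theta_i$ maximizes (2) for every $i$.

The definition in [1] also includes an additive constant in each conjecture. That constant can always be chosen to make the conjecture correct, so we omit it.

We write $D^-$ and $D^+$ for left and right derivatives in an agent's own rating.

**Definition 2 (Desirable Matching Rules).** A rule is *desirable with load $M$* if the following hold for all $i$, all profiles and all benefit functions allowed by Assumption 1.

- **(D1)** Every column of $m(\theta)$ sums to $M$.
- **(D2)** $B_i(\cdot\,;\theta_{-i})$ is concave and nondecreasing.
- **(D3)** $D^-B_i(s;\theta_{-i})>0$ for $0<s\le\max_{j\ne i}\theta_j$.

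Conditions (D2) and (D3) make precise the words "concave and increasing" in [1, Definition 2]. The baseline rule of [1] satisfies both. We take $M<1$ because $M=1$ is incompatible with (D3): all rows would sum to $1$, so $B_i$ would be constant whenever the other ratings coincide.

The zero profile is a CE of every rule. Under a desirable rule, every other CE is **positive**, meaning that all its ratings are positive. Indeed, one positive rating gives all the other agents $D^+B_i(0)>0=\lambda_i(0)$.

Two agents have the same **type** if they have the same $\lambda_i$, $b_i$ and $\bar x_i$.

**Assumption 2 (Large Population, as in [1]).** Every type that occurs has at least two agents.

**Assumption 3 (Steepness).** For a given $p>1$, each $\lambda_i(x)/x^{p-1}$ is nondecreasing on $(0,\bar x_i]$.

For example, costs proportional to $e^p$ satisfy Assumption 3 with any concave $q_i$.

### 3.4 The Design Problem Formulation

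The designer's objective is the total review quality $W(\theta)=\sum_i\theta_i$. Fix $M\in(0,1)$. An *instance* $\mathcal I$ is a list of agents satisfying Assumption 1.

Let $\mathrm{OPT}(\mathcal I)$ be the supremum of $W$ over all CEs of all rules that satisfy (D1) and, for the benefit functions of $\mathcal I$, (D2). These rules need not be anonymous. The **loss** of a rule $m$ is
$$\mathrm{Loss}_p(m)=\sup\frac{\mathrm{OPT}(\mathcal I)}{W(\theta)},$$
where the supremum is over instances satisfying Assumptions 2 and 3 and over positive CEs $\theta$ of $m$. The loss is infinite if some such instance has no positive CE. The design problem is to minimize the loss over anonymous desirable rules.

## 4 A Limit on All Desirable Matching Rules

Suppose that the agents care about being reviewed but hardly about who reviews them. The only reward is then the probability of a review. An informed designer can make this probability climb from $0$ to $1$ just below the quality she wants from each strong agent. An uninformed designer must spread the climb over about $\ln N$ scales of quality. She also has only $1-M$ of it to spread, since the load constraint forces her to give the many weak agents probability about $M$.

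A rule could try to infer the right scale from the other ratings. The next theorem shows that this does not help.

**Theorem 1 (Lower Bound).** *Fix $M\in(0,1)$ and $p>1$, and let $N$ be large enough. For every anonymous desirable rule $m$ with load $M$, there are an instance satisfying Assumptions 1–3, a positive CE $\theta$ of $m$, and a desirable rule $m^*$ with load $M$ (not necessarily anonymous) such that:*

- *$m^*$ has a positive CE;*
- *every positive CE $\theta^*$ of $m^*$ satisfies*
$$W(\theta^*)\ge(1-o(1))\left(\frac{\ln N}{1-M}\right)^{1/p}W(\theta).$$

*The $o(1)$ term depends only on $N$, $M$ and $p$.*

*Proof:* See Appendix B.

**Remark 1 (Scope).** The agents in the proof differ only by a constant factor in their costs. The proof uses (D1) for $m$ only at profiles in which every rating is shared by at least two agents. These are the profiles at which [1] verifies the load of its baseline rule, so the bound also covers that weaker requirement.

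## 5 Design of Matching Rules

### 5.1 Inefficiency of Existing Matching Rules

The baseline rule of [1] matches an agent to another agent of equal rating when there is one. Otherwise it randomizes between the two neighboring ratings so that the reviewer's mean rating equals the agent's own. Here "no review" counts as rating $0$, and a sole leader is given the runner-up. The two extensions in [1] change this lottery only for agents whose rating lies strictly between two others. We multiply these rules by $M$, which does not change their CEs.

**Proposition 1.** *Let $N\ge4$ and $p>1$. The baseline rule and its two extensions have infinite loss. Moreover, for every $R$ there is an instance satisfying Assumptions 1–3 on which:*

- *every CE of the baseline rule that gives equal ratings to equal types has $W\le N$;*
- *every positive CE of the ladder rule below has $W\ge RN$.*

*Proof:* See Appendix D.

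The first claim follows from the low equilibria found in [1, Proposition 2]. The second shows that selecting a better type-symmetric equilibrium does not repair the baseline rule.

### 5.2 Design of the Ladder Matching Rule

A good rule must serve two kinds of agents at once. Those whose benefit saturates respond only to the probability of a review. Those with nearly linear benefit respond to its expected quality. We let the first grow logarithmically in the rating, and the second linearly.

Fix parameters
$$A=\lceil e^{2/M}\rceil,\qquad 0<\kappa\le\min\Big\{\frac M{4A},\frac{1-M}4\Big\},\qquad L=\frac{\ln(1+2N/\kappa)}{1-M-2\kappa}.$$

For each agent $k$, form the **pool** $\mathcal N\setminus\{k\}$. Order it by decreasing rating, breaking ties uniformly at random. An agent $i$ in the pool, with rating $s$, is served as follows.

1. **Targets.** Let $w$ be the highest rating of the other pool members. If $s=0$ or $w=0$, the pool gives $i$ nothing. Otherwise put $\hat s=\min\{s,2w\}$ and
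$$g(s)=2\kappa+\frac1L\ln\Big(1+\frac{N\hat s}{\kappa w}\Big),\qquad y(s)=\kappa\hat s,\qquad z=\frac{y(s)}{g(s)}.\tag{3}$$
Then $2\kappa<g\le1-M$, and hence $0<z<\min\{s/2,w\}$.

2. **Ladder.** Draw $\xi$ uniformly from $[0,1)$, and let
$$J=\{1\}\cup\{\lfloor A^{\xi+n}\rfloor:n=0,1,2,\dots\}.$$
Rank the pool members other than $i$ in the pool's order. Those whose rank lies in $J$ are the *rungs*. Append a last rung of rating $0$, which stands for no review.

3. **Lottery.** The *upper rung* is the last rung with rating at least $z$, and the *lower rung* is the next one. Let their ratings be $v^+$ and $v^-$. Assign them to $i$ with respective probabilities
$$g\,\frac{z-v^-}{v^+-v^-}\qquad\text{and}\qquad g\,\frac{v^+-z}{v^+-v^-}.$$

Let $a^k_{ij}$ be the resulting probability that $j$ reviews $i$ in the pool without $k$, averaged over $\xi$ and the tie-breaking. Let $\ell^k_j=\sum_{i\notin\{j,k\}}a^k_{ij}$ be the load of $j$ in that pool. The **ladder rule** is
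$$m_{ij}=\frac1N\sum_{k\notin\{i,j\}}a^k_{ij}+\frac M{N-1}-\frac{\ell^i_j}N,\qquad i\ne j.\tag{4}$$

Each part has a purpose. Spacing the rungs geometrically in *rank* keeps every reviewer's load below $M$, however the ratings are distributed. The last two terms of (4) give the unused capacity to an agent whose rating did not affect it. They therefore make the loads exact without changing any incentive.

### 5.3 Performance

**Theorem 2 (Ladder Rule).** *Let $N\ge3$ and $M\in(0,1)$.*

1. *The ladder rule is anonymous and desirable with load $M$.*
2. *It has a positive CE on every instance. If the ratings start positive and converge under best responses, then the limit is almost surely a positive CE.*
3. *Under Assumptions 2 and 3, for every positive CE $\theta$, the ratio $R=\mathrm{OPT}(\mathcal I)/W(\theta)$ satisfies*
$$R^p\le\frac N{N-2}\left[(1+\kappa)L+\frac{3A+R}\kappa\right].\tag{5}$$

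*Proof:* See Appendix C.

**Corollary 1 (Optimal Loss).** *For fixed $M\in(0,1)$ and $p>1$, the infimum of $\mathrm{Loss}_p$ over anonymous desirable rules with load $M$ is*
$$(1+o(1))\left(\frac{\ln N}{1-M}\right)^{1/p}.$$
*The ladder rule with $\kappa=\min\{M/(4A),(1-M)/4,1/\ln\ln N\}$ attains this for every $p>1$.*

*Proof:* The lower bound is Theorem 1. With this $\kappa$ we have $L=(1+o(1))\ln N/(1-M)$. If $R\le(\ln N)^{1/p}$, there is nothing to prove. Otherwise $(3A+R)/\kappa=O(R\ln\ln N)=o(R^p)$, and (5) gives $R^p\le(1+o(1))L$. ∎

**Remark 2 (Implementation).** All row and column sums of (4) are at most $1$. By the Birkhoff–von Neumann theorem, the rule is a lottery over partial matchings. No agent need ever review more than one product in a slot.

**Remark 3 (Nonconcave Benchmarks).** Suppose that the informed designer may use any rule satisfying (D1). Then $R^p$ is at most $1$ plus $p/\mu$ times the right side of (5); see Appendix C. For fixed $\mu$, the ladder rule's loss is therefore still $O((\ln N)^{1/p})$.

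## 6 Illustrative Results

### 6.1 Impact of the Load

The simulations in [1] use quadratic costs and linear quality functions, so $p=2$. The optimal loss for this class of costs is asymptotic to $\sqrt{\ln N/(1-M)}$. Since $M$ is also the fraction of products that are reviewed, this is a tradeoff between coverage and the loss from ignorance. Raising coverage from 50% to 90% multiplies the asymptotic loss by $\sqrt5$.

The lower-order terms in (5) depend exponentially on $1/M$. We have not tuned the rule for moderate $N$.

### 6.2 Impact of the Cost Curvature

Assumption 3 is the only condition on the agents' functions that we add to [1]. It cannot simply be dropped.

**Proposition 2.** *Fix $M\in(0,1)$ and let $N\ge\max\{7,(5-M)/(1-M)\}$. For every anonymous desirable rule with load $M$ and every $R$, there is an instance with identical agents and a positive CE $\theta$ such that $\mathrm{OPT}(\mathcal I)\ge R\,W(\theta)$.*

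*Proof:* See Appendix D.

The reason is feedback. When marginal costs are almost flat, a small extra reward raises quality, and the higher quality in turn raises the reward.

## 7 Conclusion

Under Assumptions 1–3, we determined the optimal worst-case loss of anonymous desirable matching rules, including its leading constant, and gave a rule that attains it. It remains open whether rules with memory or nonconcave benefits can avoid the logarithm, and for which step sizes the dynamics of the ladder rule converge.

## Appendix A: Properties of Best Responses and Loads

Under (D1) and (D2), the objective (2) is strictly concave. So $x$ is the best response if and only if, with $s=(1-\mu)\theta_i+\mu x$,
$$M\lambda_i(x)\le D^-B_i(s)\ \text{ if }x>0,\qquad M\lambda_i(x)\ge D^+B_i(s)\ \text{ if }x<\bar x_i.\tag{6}$$
A profile is a CE exactly when (6) holds with $x=s=\theta_i$ for every $i$.

In examples we specify $\lambda_i$ directly. Any strictly increasing $C^1$ function $\lambda$ with $\lambda(0)=0$ arises from $q(e)=e$, $\delta=1/2$, $\alpha=1$ and $c(e)=\mu\int_0^e\lambda$. We will use the cutoff
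$$\chi(x)=1-(\max\{1-x,0\})^2.$$
It is nondecreasing, equals $1$ for $x\ge1$, and satisfies $\chi(x)\le\min\{1,2x\}$. Positive multiples of $\chi(x)x^{p-1}$ are admissible choices of $\lambda$, and they satisfy Assumption 3.

**Lemma 1 (Existence).** *Let a rule satisfy (D1), (D2) and the following two conditions.*

*(i) Up to an additive term independent of $s$, $B_i(s;\theta_{-i})$ is continuous at positive arguments.*

*(ii) For each $X\ge\max_i\bar x_i$ and all small enough $\sigma>0$, we have $D^+B_i(s;\theta_{-i})>M\lambda_i(\sigma)$ whenever $0<s<\sigma$ and $\theta_{-i}\in[\sigma,X]^{N-1}$.*

*Then the rule has a positive CE. Almost surely, any limit of the ratings from a positive start is a positive CE.*

*Proof:* Take $\sigma<\min_i\bar x_i$ as in (ii). On the box $[\sigma,X]^N$, the best response $x_i(\theta)$ is unique, and it is continuous by Berge's maximum theorem. Put $\Phi_i(\theta)=(1-\mu)\theta_i+\mu x_i(\theta)\le X$.

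If $\Phi_i(\theta)<\sigma$, then $x_i(\theta)<\sigma$, and (6) gives $D^+B_i(\Phi_i(\theta))\le M\lambda_i(\sigma)$. This contradicts (ii). Thus $\Phi$ maps the box to itself, and Brouwer's theorem gives a fixed point, which is a positive CE.

For the dynamics, choose the box to contain the initial profile. In each slot, each rating either stays put or moves to $\Phi_i(\theta)$, so the profile stays in the box. Each agent reviews with probability at least $M/N$ per slot, and hence infinitely often almost surely. By continuity, any limit is a fixed point of $\Phi$. ∎

**Lemma 2 (Completion).** *Let $Z\subseteq\mathcal N$ have at least three agents. For $i\ne j$, let $a_{ij}\ge0$ be a function of $\theta_i$ alone. Put $r_{ij}=0$ for $i\notin Z$, and*
$$r_{ij}=\frac M{|Z\setminus\{j\}|}-\sum_{l\notin\{i,j\}}\frac{a_{lj}}{|Z\setminus\{l,j\}|}\qquad(i\in Z,\ j\ne i).$$
*Then every column of $a+r$ sums to $M$, and $r_{ij}$ does not depend on $\theta_i$. The row sums of $r$ are at most $M(N-1)/(|Z|-1)$.*

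*Proof:* In the sum of $r_{ij}$ over $i\in Z\setminus\{j\}$, the term containing $a_{lj}$ appears exactly $|Z\setminus\{l,j\}|$ times. The sum is therefore $M-\sum_{l\ne j}a_{lj}$. The other claims are immediate. ∎

## Appendix B: Proof of Theorem 1

Put
$$\varepsilon=(\ln N)^{-1/2},\qquad\gamma=1+\varepsilon,\qquad K=\lfloor\log_\gamma(\varepsilon^7N)\rfloor.$$
Then $\varepsilon K=(1+o(1))\ln N$ and $\varepsilon^2K\to\infty$. Give all agents the benefit function $b(x)=x/(x+\varepsilon)$, so that $0\le B_i\le1$. Define
$$h_i(s;\theta_{-i})=s\,D^-B_i(s;\theta_{-i}).$$
By (D2), $0\le h_i\le1$.

*Step 1: A random profile.* Draw the ratings independently. Each equals $\gamma^k$ with probability $\pi_k=\varepsilon^2\gamma^{-k}$ for $1\le k\le K$, and equals $1$ otherwise. Note that $\sum_k\pi_k\le\varepsilon$. Let $F=\{i:\theta_i>1\}$ and $T=\sum_{i\in F}\theta_i$.

Let $n_k$ count the ratings equal to $\gamma^k$, and let $G$ be the event that $|n_k-N\pi_k|\le\varepsilon N\pi_k$ for all $1\le k\le K$. By Chebyshev's inequality,
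$$\Pr(G^c)\le\sum_{k=1}^K\frac{\gamma^k}{\varepsilon^4N}\le\frac{\gamma^{K+1}}{\varepsilon^5N}\le\gamma\varepsilon^2\le\varepsilon.$$
On $G$ we have
$$|F|\le2\varepsilon N,\qquad T\ge(1-\varepsilon)N\varepsilon^2K.\tag{7}$$
Since $N\pi_k\ge\varepsilon^{-5}$, on $G$ every rating is also shared by at least two agents.

*Step 2: Marginal benefits are small.* Every review is worth at least $b(1)\ge1-\varepsilon$. On $G$, the entries of $m(\theta)$ sum to $NM$. Hence
$$\mathbb E\sum_iB_i(\theta_i;\theta_{-i})\ge(1-\varepsilon)^2NM\ge N(M-2\varepsilon).$$
Since $\Pr(\theta_i>1)\le\varepsilon$ and $B_i\le1$, it follows that $\mathbb E\sum_iB_i(1;\theta_{-i})\ge N(M-3\varepsilon)$.

Concavity bounds the left derivative by the slope of a chord, so
$$h_i(\gamma^k;\theta_{-i})\le\frac\gamma\varepsilon\left[B_i(\gamma^k;\theta_{-i})-B_i(\gamma^{k-1};\theta_{-i})\right].$$
Write $h_i=h_i(\theta_i;\theta_{-i})$. We use the independence of $\theta_i$ and $\theta_{-i}$, the identity $\pi_k\gamma^k=\varepsilon^2$, and telescoping:
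$$\mathbb E\sum_{i\in F}\theta_ih_i=\varepsilon^2\sum_i\sum_{k=1}^K\mathbb E\,h_i(\gamma^k;\theta_{-i})\le\varepsilon\gamma N(1-M+3\varepsilon).$$
The sum on the left is nonnegative and $\Pr(G)\ge1-\varepsilon$. By (7), some profile in $G$ therefore satisfies
$$\frac1T\sum_{i\in F}\theta_ih_i\le\frac{\gamma(1-M+3\varepsilon)}{(1-\varepsilon)^2\varepsilon K}=(1+o(1))\frac{1-M}{\ln N}.\tag{8}$$
Fix this profile $\theta$.

*Step 3: The instance.* No agent is a sole leader, so every $h_i$ is positive by (D3). Define
$$t_i=\theta_ih_i^{-1/p}\ge\theta_i\ge1,\qquad M\lambda_i(x)=\frac{\chi(x)\,x^{p-1}}{t_i^p},\qquad\bar x_i=\max_jt_j.$$
By anonymity, agents with equal ratings have equal $t_i$, so Assumption 2 holds. Moreover $M\lambda_i(\theta_i)=h_i/\theta_i=D^-B_i(\theta_i)$. Hence $\theta$ is a positive CE of $m$, by (6).

By (7), $W(\theta)\le N+T=(1+o(1))T$. Jensen's inequality for the convex function $h\mapsto h^{-1/p}$, with weights $\theta_i/T$, now turns (8) into
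$$\sum_{i\in F}t_i\ge(1-o(1))\left(\frac{\ln N}{1-M}\right)^{1/p}W(\theta).\tag{9}$$

*Step 4: The informed rule.* Let $Z=\mathcal N\setminus F$ and $\eta=\min\{M,1-M\}/2$. Put $\eta_i=1$ for $i\in F$ and $\eta_i=\eta$ for $i\in Z$. At a profile $\theta'$, define
$$a_{ij}=\frac{\eta_i\,\psi(\theta'_i/t_i)}{N-1},\qquad\psi(u)=(1-\varepsilon)\min\{u,1\}+\frac{\varepsilon u}{1+u}.$$
Let $m^*=a+r$, with $r$ as in Lemma 2.

Each column of $a$ sums to at most $(|F|+\eta N)/(N-1)\le M/2+o(1)$. Thus
$$r_{ij}\ge\frac M{|Z|}-\frac{M/2+o(1)}{|Z|-2}>0\qquad(i\in Z,\ j\neq i).$$
The row sums of $m^*$ are at most $1$ on $F$, and at most $\eta+M+o(1)<1$ on $Z$. So $m^*$ is a matching rule with load $M$.

Up to a term independent of $s$, the benefit $B_i^*(s)$ under $m^*$ equals $\eta_i\psi(s/t_i)$ times the average of $b(\theta'_j)$ over $j\ne i$. The same is true for any other benefit function, so $m^*$ is desirable. If all the other ratings are at least $\sigma$, then
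$$D^+B_i^*(s)\ge\frac{\eta_i(1-\varepsilon)\,b(\sigma)}{t_i}\qquad(s<t_i).\tag{10}$$
We also have $M\lambda_i(\sigma)\le2\sigma^p/t_i$ and $p>1$. So Lemma 1 applies, and $m^*$ has a positive CE.

*Step 5: Every positive CE of $m^*$ is good.* Let $\theta^*$ be one, and let $\sigma$ be its smallest rating. By (6) and (10), each agent has either $\theta_i^*\ge t_i$ or
$$\chi(\theta_i^*)\left(\frac{\theta_i^*}{t_i}\right)^{p-1}\ge\eta_i(1-\varepsilon)\,b(\sigma).\tag{11}$$
Apply this to an agent with rating $\sigma$. Either $\sigma\ge1$, or $2\sigma^p\ge(\eta/2)\,\sigma/(\sigma+\varepsilon)$. In both cases $(\sigma+\varepsilon)^p\ge\eta/4$, and so $\sigma+\varepsilon\ge\eta/4$. Hence $b(\sigma)\ge1-4\varepsilon/\eta$.

For $i\in F$, the same alternative now gives
$$\theta_i^*\ge\big[(1-\varepsilon)(1-4\varepsilon/\eta)\big]^{1/(p-1)}t_i=(1-o(1))\,t_i.$$
Summing over $F$ and using (9) completes the proof. ∎

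## Appendix C: Proof of Theorem 2

We use two properties of the random set $J$.

**(J1)** For $r\ge2$, $\Pr(r\in J)\le\log_A(1+1/r)\le1/(r\ln A)$. Indeed, $r\in J$ requires $\xi$ to lie, modulo $1$, in $[\log_Ar,\log_A(r+1))$.

**(J2)** For every integer $r\ge1$, $J$ meets the interval $[\max\{1,\lfloor r/A\rfloor\},\,r]$. Indeed, some $n\ge-1$ has $A^{\xi+n}\in(r/A,r]$. If $n\ge0$, take its integer part. If $n=-1$, then $r<A$, and we take $1$.

**Lemma 3 (Loads).** *At every profile, $\ell_j^k\le M$.*

*Proof:* Fix the pool and its order, and let $j$ have position $r$. Whenever $j$ is an agent's upper rung, that agent uses $j$ with probability
$$g\,\frac{z-v^-}{v^+-v^-}\le\frac{gz}{v^+}=\frac y{\theta_j}.\tag{12}$$

First consider the $r-1$ agents ahead of $j$. Each of them gives $j$ rank $r-1$. If $r\ge3$, then by (J1) they contribute at most $1/\ln A\le M/2$ in total. If $r=2$, then $\theta_j=w>z$, so $j$ cannot be the lower rung. By (12), the contribution is at most $2\kappa\le M/2$.

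Next consider an agent $i$ at a position $r'>r$. It gives $j$ rank $r$. If the pool serves $i$ at all, then $z<\theta_i\le\theta_j$. So $j$ can only be the upper rung, and (12) is at most $\kappa$.

If $r'>A(r+1)$, then (J2) provides a rung with rank in $[r+1,A(r+1)]$. This rung comes after $j$ and has rating at least $\theta_i$, so $j$ is not used. Thus at most $A(r+1)\le2Ar$ agents behind $j$ can use it. Each does so only when $r\in J$, which has probability at most $1/r$. They contribute at most $2A\kappa\le M/2$ in total. ∎

*Proof of Claim 1.* Anonymity is clear. Lemma 3 shows that (4) is nonnegative. Its row sums are at most $(1-M)+M=1$. Column $j$ sums to
$$\frac1N\sum_{k\ne j}\ell^k_j+M-\frac1N\sum_{i\ne j}\ell^i_j=M,$$
which is (D1).

The load $\ell^i_j$ does not depend on $\theta_i$. Up to a term independent of $s$, therefore, $B_i(s)$ is $1/N$ times the sum of the expected benefits that $i$ receives from the $N-1$ pools containing it.

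Fix a pool with $w>0$, and fix $\xi$. The ratings of the rungs do not depend on $s$. Let $\hat b$ be the piecewise linear interpolant of $b_i$ on $[0,w]$ with these ratings as nodes. It is the minimum of finitely many lines $\phi_0+\phi_1x$, each with $\phi_0\ge0$ and $\phi_1>0$. The benefit from the lottery is
$$U(s)=g(s)\,\hat b\!\left(\frac{y(s)}{g(s)}\right)=\min_{(\phi_0,\phi_1)}\big\{\phi_0\,g(s)+\phi_1\,y(s)\big\}.\tag{13}$$
This also holds at $s=0$, where both sides vanish.

The functions $g$ and $y$ are concave and nondecreasing, so $U$ is too. This gives (D2). Moreover $D^-U>0$ on $(0,2w]$. Since $N\ge3$, some pool contains both $i$ and a highest-rated other agent, which gives (D3).

*Proof of Claim 2.* We check the conditions of Lemma 1. The nodes are order statistics of the other ratings. The interpolant depends continuously on its nodes because $b_i$ is Lipschitz. This gives (i).

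Now suppose that $0<s<\sigma$ and that the other ratings lie in $[\sigma,X]$. Then $z$ lies below every positive node, so $D^+U(s)\ge\kappa\,b_i(X)/X$. This bound does not depend on $\sigma$, while $\lambda_i(\sigma)\to0$ as $\sigma\to0$. This gives (ii).

For Claim 3, fix a positive profile and relabel the agents so that $\theta_1\ge\dots\ge\theta_N$. Put $\nu=N/(N-2)$ and, for $Y\ge0$,
$$\Theta_i=\theta_{\max\{1,\lfloor(i-2)/A\rfloor\}},\qquad E_i(Y)=\max\left\{L\Big(\theta_i+\frac{\kappa\theta_1}N\Big),\ \frac{\Theta_i}\kappa,\ \frac Y\kappa\right\}.$$
In the definition of $\Theta_i$, the index $1$ occurs at most $2A+1$ times, and every other index at most $A$ times. Hence
$$\sum_i\Theta_i\le3A\,W(\theta).\tag{14}$$

The next lemma compares an agent's marginal benefit under the ladder rule with its total benefit from a review of any quality.

**Lemma 4 (Marginal Benefit).** *For every $i\ge2$ and $Y\ge0$,*
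$$D^+B_i(\theta_i;\theta_{-i})\ge\frac{b_i(Y)}{\nu E_i(Y)}.$$

*Proof:* Consider one of the $N-2$ pools containing both $1$ and $i$, and fix $\xi$. Here $w=\theta_1\ge\theta_i$, so
$$y'(\theta_i)=\kappa,\qquad g'(\theta_i)=\frac1{L(\theta_i+\kappa\theta_1/N)}.$$
At least $r=\max\{1,i-2\}$ other pool members have rating at least $\theta_i$. By (J2), some rung therefore has a rating in $[\theta_i,\Theta_i]$.

Let $u^-\le z<u^+$ be consecutive nodes, and let $\phi_0+\phi_1x$ be the piece of $\hat b$ between them. Since $z<\theta_i$, we have $u^+\le\Theta_i$. The ratio $y/g$ increases with $s$ on $(0,2w)$, because $g$ is concave and $g(0)>0$. So this piece determines the right derivative of (13):
$$D^+U(\theta_i)=\phi_0\,g'(\theta_i)+\phi_1\kappa.$$
For $Y\ge u^+$, concavity gives $b_i(Y)\le\phi_0+\phi_1Y$. For $Y<u^+$, monotonicity gives $b_i(Y)\le\phi_0+\phi_1u^+$. Thus
$$b_i(Y)\le\phi_0+\phi_1\max\{Y,\Theta_i\}\le E_i(Y)\,D^+U(\theta_i).$$
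Average over $\xi$ and add up these $N-2$ pools, each with weight $1/N$. The remaining pool contributes a nonnegative slope. ∎

*Proof of Claim 3.* Let $\theta$ be a positive CE of the ladder rule. Let $\theta^*$ be a CE of a rule $m^*$ allowed in the definition of $\mathrm{OPT}$, with benefits $B_i^*$. Put $Y_i=\sum_jm^*_{ij}(\theta^*)\,\theta^*_j$. By (D1),
$$\sum_iY_i=M\,W(\theta^*)\le W(\theta^*).$$
Row sums are at most $1$ and $b_i(0)=0$, so Jensen's inequality gives $B_i^*(\theta_i^*)\le b_i(Y_i)$. If $\theta_i^*>0$, then (6) and the concavity of $B_i^*\ge0$ give
$$M\theta_i^*\lambda_i(\theta_i^*)\le\theta_i^*D^-B_i^*(\theta_i^*)\le B_i^*(\theta_i^*)\le b_i(Y_i).\tag{15}$$

We claim that every agent satisfies
$$(\theta_i^*)^p\le\nu\,\theta_i^{p-1}E_i(Y_i).\tag{16}$$
If $i\ge2$, let $j=i$. If $i=1$, let $j\ge2$ be an agent of the same type, which exists by Assumption 2. In both cases $\theta_j\le\theta_i$ and $E_j\le E_i$.

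If $\theta_i^*\le\theta_j$, then (16) holds because $E_i\ge L\theta_i\ge\theta_i$. Otherwise $\theta_j<\bar x_j$. Combining (15), Assumption 3, (6) and Lemma 4 gives
$$b_i(Y_i)\ge M\lambda_j(\theta_j)\frac{(\theta_i^*)^p}{\theta_j^{p-1}}\ge\frac{b_i(Y_i)}{\nu E_j(Y_i)}\cdot\frac{(\theta_i^*)^p}{\theta_j^{p-1}}.$$
Since $b_i(Y_i)>0$ by (15), this proves (16).

Take $p$-th roots in (16), sum over $i$, and apply Hölder's inequality:
$$W(\theta^*)^p\le W(\theta)^{p-1}\,\nu\sum_iE_i(Y_i).$$
Bounding each maximum by the sum of its terms and using (14),
$$\sum_iE_i(Y_i)\le(1+\kappa)L\,W(\theta)+\frac{3A\,W(\theta)+W(\theta^*)}\kappa.$$
Dividing by $W(\theta)^p$ gives (5) for the ratio $W(\theta^*)/W(\theta)$. Letting $W(\theta^*)$ tend to $\mathrm{OPT}(\mathcal I)$ proves Claim 3. ∎

*Proof of Remark 3.* Without concavity, compare the choice $x=\theta_i^*$ with $x=0$ in (2). This gives $M\int_0^{\theta_i^*}\lambda_i\le b_i(Y_i)/\mu$ in place of (15). If $\theta_i^*>\theta_j$, Assumption 3 gives
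$$\int_0^{\theta_i^*}\lambda_i\ge\lambda_j(\theta_j)\,\frac{(\theta_i^*)^p-\theta_j^p}{p\,\theta_j^{p-1}}.$$
So (16) becomes $(\theta_i^*)^p\le\theta_i^{p-1}\big[\theta_i+(p\nu/\mu)E_i(Y_i)\big]$. The rest of the argument is unchanged. ∎

## Appendix D: Proofs of the Propositions

*Proof of Proposition 1.* Suppose that all ratings equal $\sigma$. A deviation creates at most two distinct ratings, so the three rules agree. They have load $M$ at this profile, and $B_i(s)=Mb_i(\sigma)\min\{s/\sigma,1\}$. By (6), the profile is a CE for all small $\sigma>0$. Since $\mathrm{OPT}>0$ by Theorem 2, the loss is infinite.

For the second claim, let $0<\omega<1$ and give all agents
$$b(x)=\frac x{x+\omega},\qquad\lambda(x)=\omega\,\chi(x)\,x^{p-1}.$$
Two *strong* agents have $\bar x=1/\omega$. The remaining *weak* agents have $\bar x=1$.

Consider a CE of the baseline rule with weak rating $u\le1$ and strong rating $v$, and suppose that $v>1$. Let $\phi=(b(v)-b(u))/(v-u)$. Condition (6) for the strong agents gives $\lambda(v)\le\phi$. If $u<1$, then (6) for the weak agents gives $\lambda(u)\ge\phi$, which is impossible since $u<v$. If $u=1$, then $\phi\le b'(1)<\omega<\lambda(v)$, which is again impossible. Hence $v\le1$ and $W\le N$.

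Now consider a positive CE $\theta$ of the ladder rule with $W(\theta)<RN$. Order the agents as in Appendix C, and take a strong agent $j\ge2$. If $1/\omega>RN$, then $\theta_j<\bar x_j$. Condition (6) and Lemma 4 with $Y=1$ give
$$M\omega(RN)^{p-1}\ge M\lambda(\theta_j)\ge\frac1{2\nu\max\{2LRN,\ RN/\kappa,\ 1/\kappa\}}.$$
This fails once $\omega$ is small enough. ∎

*Proof of Proposition 2.* Let $b(x)=x$ for every agent, and consider the profile in which all ratings are $1$. By anonymity and (D1), $B_i(1)=M$. By (D2) and (D3), the slope $d=D^-B_i(1)$ lies in $(0,M]$, and it is the same for all agents.

Let $\eta=\min\{M,1-M\}/2$ and $X>1$. Give every agent $\bar x=X$ and the same strictly increasing $C^1$ function $\lambda$, chosen so that
$$\lambda(0)=0,\qquad M\lambda(1/2)\le\eta,\qquad M\lambda(1)=d,\qquad M\lambda(X)\le M+\frac\eta{2X}.$$
By (6), the all-ones profile is a CE of the given rule, with $W=N$.

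For the informed designer, apply Lemma 2 with $Z=\{5,\dots,N\}$ and the following nonzero entries:
$$a_{12}=M\min\{\theta_1/X,1\},\qquad a_{13}=\eta\min\{\theta_1/X,1\},\qquad a_{34}=\eta\min\{2\theta_3,1\},$$
$$a_{21}=M\min\{\theta_2/X,1\},\qquad a_{24}=\eta\min\{\theta_2/X,1\},\qquad a_{43}=\eta\min\{2\theta_4,1\}.$$
These entries involve only agents outside $Z$, and each column of $a$ sums to at most $M$. Hence $r\ge0$. The row sums of $a+r$ are at most $M+\eta\le1$ outside $Z$, and at most $M(N-1)/(N-5)\le1$ on $Z$. So $a+r$ is a rule satisfying (D1) and (D2).

Consider the profile $(X,X,\frac12,\frac12,0,\dots,0)$. All right derivatives of the benefits vanish there. The left derivatives are $M+\eta/(2X)$ for agents $1$ and $2$, and $\eta$ for agents $3$ and $4$. By (6), this profile is a CE. Hence $\mathrm{OPT}\ge2X$, and $X$ is arbitrary. ∎

## References

[1] Y. Xiao, F. Dörfler, and M. van der Schaar, "Incentive design in peer review: Rating and repeated endogenous matching," arXiv:1411.2139, 2014. Journal version: *IEEE Trans. Netw. Sci. Eng.*, vol. 6, no. 4, pp. 898–908, 2019. Statement numbers refer to the preprint.

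[2] K. Ahuja and M. van der Schaar, "Dynamic assessments, matching and allocation of tasks," arXiv:1602.02439, 2016.

[3] M. Chen, P. Tang, Z. Wang, S. Xiao, and X. Yang, "Optimal anonymous independent reward scheme design," in *Proc. IJCAI*, 2022.

[4] J. Brüstle, P. Dütting, S. Leonardi, T. Ponitka, and M. Russo, "Anonymous contracts," arXiv:2602.12118, 2026.

[5] I. Anagnostides, K. Bhawalkar, C. Liaw, A. Mehta, R. Paes Leme, Y. Teng, G. Velegkas, and W. Zheng, "Compensation design," arXiv:2607.14438, 2026.

[6] A. V. Goldberg, J. D. Hartline, A. R. Karlin, M. Saks, and A. Wright, "Competitive auctions," *Games Econ. Behav.*, vol. 55, no. 2, 2006.

[7] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[8] M.-Y. Kao, J. H. Reif, and S. R. Tate, "Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem," *Inf. Comput.*, vol. 131, 1996.

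[9] B. Faltings, "A budget-balanced, incentive-compatible scheme for social choice," in *Agent-Mediated Electronic Commerce VI*, LNCS 3435, Springer, 2005.
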